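# Finite-sample confidence intervals for mutation rates from FracMinHash sketches with repeats and spurious matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** FracMinHash sketches are widely used to estimate the mutation rate $p$ between two sequences. The confidence interval of Hera, Pierce-Ward and Koslicki is asymptotic, and it assumes that no $k$-mer is repeated and that no mutation creates a spurious match. We remove all three restrictions. Assuming independent uniform substitutions and a perfect hash function, we construct an interval with guaranteed coverage for every sequence, $k$-mer size, scale factor $s$ and rate. It uses $k$-mer abundances, one flag per retained hash of the original sequence, and $k+3$ integers recorded during sketching. We also bound its length for a sequence of $L$ $k$-mers. Suppose that $kp$ is bounded, that a constant fraction of the $k$-mers are single-copy and outside tandem repeats, and that $p\min(L,ksL)\to\infty$. Under a further condition on either the search range or the sequence, the length is of order at most $\sqrt{p/(ksL)}+\sqrt{p/L}$. If repeats and spurious matches are also rare, the leading term improves on the earlier interval by a factor of up to $\sqrt2$. For bounded $ks$, we show on random sequences that no valid interval based on the same data has a better leading constant.

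## 1 Introduction

Comparing small samples of $k$-mers has become a standard substitute for alignment when many genomes must be compared [13]. FracMinHash [11] samples the $k$-mers whose hash falls below a threshold. Its implementation in `sourmash` can also record how often each retained $k$-mer occurs [14].

Blanca et al. [1] derived the statistics of $k$-mers under independent point mutations. Hera, Pierce-Ward and Koslicki [9, Theorem 8] extended this analysis to FracMinHash and obtained a confidence interval for the mutation rate. Their theorem lets the number $L$ of $k$-mers tend to infinity with $k$, $s$ and $p$ fixed. It assumes that all $k$-mers are distinct and that a mutated $k$-mer never coincides with another one. These assumptions describe an idealized model, since a DNA string has at most $4^k$ distinct $k$-mers.

Later work has relaxed the model for point estimation. Wu, Blanca and Medvedev [17] allow repeats, still exclude spurious matches, and bound the bias of their estimator. Wu and Medvedev [18] use counts and novel $k$-mers to build repeat-robust estimators, which they evaluate empirically. Rathore and Kashyap [16] account for spurious matches through a moment equation involving pairwise Hamming distances. They prove concentration for $k=1$ and leave guarantees for large $k$ open. Hera et al. [10] treat insertions and deletions. To our knowledge, no earlier sketch-based interval has proved coverage in the presence of both repeats and spurious matches.

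In this paper, we give such an interval. Its coverage holds for every sequence and every choice of parameters, with no limit taken (Theorem 1). It requires somewhat more data than [9], as listed in Section 2.1. We then bound its length when $kp$ is bounded and a constant fraction of the $k$-mers are usable (Theorem 2). This bound needs either a search range on which $(1-p)^k$ stays above $1/2$, or bounded multiplicities together with a sequence that fills a small part of $k$-mer space. When the assumptions of [9] are nearly true, the sketching variance is smaller than theirs by the factor $1+(1-p)^k$. The resulting constant is optimal on random sequences when $ks$ is bounded (Theorem 3). Finally, we exhibit repeat-free sequences on which the coverage of the earlier interval tends to zero (Proposition 1).

The main idea is that spurious matches leave evidence in the sketch. Some of them restore a $k$-mer that was destroyed, and these cannot be seen. Others land on a $k$-mer that survived and raise its abundance. We prove that the two kinds occur in a ratio determined by $p$, whatever the sequence. An alternating sum of abundance counts then cancels their effect.

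**A note on borrowed ideas.** Alternating sums of frequency counts go back to Good and Toulmin [7], and similar weights appear in lossy population recovery [15]. Our concentration argument is related to Chatterjee's use of conditional means [4]. Lemma 4 uses Heinrich's factorization method for dependent products [8]. Reducing the variance of a sketch through known set sizes is due to earlier authors, including Cohen and Kaplan [6] and Li and König [12].

## 2 Abundance sketches and their statistics

### 2.1 Definitions and preliminaries

Let $S$ be any DNA string of length $L+k-1$. Each letter is independently replaced, with probability $p\in(0,1)$, by a uniformly chosen different letter. Call the result $S'$. Let $w_i$ and $w_i'$ be the $k$-mers in *window* $i$ of $S$ and $S'$, and let $A$ and $B$ be the two sets of $k$-mers. Let $N_{\rm mut}$ count the windows with $w_i'\ne w_i$.

Hash values are independent and uniform on $[0,1]$, and are independent of $S'$. A $k$-mer $a$ is *sampled* if its hash is at most $s\in(0,1]$. We write $\xi_a$ for the indicator of this event and $X_{\mathcal A}=\sum_{a\in\mathcal A}\xi_a$.

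Call window $i$ an *anchor* if

1. $w_i$ occurs only once in $S$, and
2. the Hamming distance between $w_i$ and $w_j$ is at least $2k/5$ whenever $0<|i-j|<k$.

The second condition masks tandem repeats. It places no restriction on near-copies of $w_i$ elsewhere in $S$. Let $U$ be the set of anchors, $u=|U|$ and $A_U=\{w_i:i\in U\}$. If $u=0$ we report $(0,1)$, so assume $u\ge1$.

The **data** are:

- the FracMinHash sketch of $A$, with the elements of $A_U$ flagged;
- the FracMinHash sketch of $B$, with abundances in $S'$;
- the integers $|A|$, $|B|$, $u$, $F_2$ and $P_1,\dots,P_{k-1}$.

Here $F_2=\sum_a f(a)^2$, where $f(a)$ is the multiplicity of $a$ in $S$, and $P_d$ counts the pairs of anchors $i,i+d$. Each item is computed from one sequence alone, and distant $k$-mers are only ever compared for equality.

Put
$$t=(1-p)^k,\qquad q=1-t,\qquad \rho=q/t,\qquad \kappa=1+4ks,\qquad N=suq/\kappa .$$
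Primes denote the same quantities at a trial rate $p'$. As in [9], $z_\alpha=\Phi^{-1}(1-\alpha/2)$, and we set $z_a=\infty$ for $a\le0$.

For an anchor $i$, write $\xi_i=\xi_{w_i}$. The number of occurrences of $w_i$ in $S'$ is
$$c_i=Z_i+R_i+O_i .$$
Here $Z_i$ indicates that $w_i'=w_i$. The term $R_i$ counts occurrences in windows disjoint from window $i$, and $O_i$ counts those in the other overlapping windows. The data determine
$$Y_r=\sum_{i\in U}\xi_i\mathbb 1[c_i\ge r]\quad(r\ge0),\qquad Y_*=X_{(A\setminus A_U)\setminus B}.$$

### 2.2 Cancelling spurious matches

Without spurious matches, $Y_1-tY_0$ would equal
$$W=\sum_{i\in U}\xi_i(Z_i-t).$$
In general $W$ is not observable. We approximate it by
$$T_m(p)=Y_1-\rho Y_2+\dots+(-\rho)^{m-1}Y_m-tY_0,\qquad m\ge1 .$$

For a set $\mathcal E$ of nonnegative integers, let $n^1_{\mathcal E}$ and $n^0_{\mathcal E}$ count the sampled anchors with $R_i\in\mathcal E$ and with $Z_i=1$ and $Z_i=0$, respectively. Put $D_{\mathcal E}=qn^1_{\mathcal E}-tn^0_{\mathcal E}$. Let $\mathcal E_0=\{1,2,\dots\}$, and let $\mathcal E_r=\{r\}$ for $r\ge1$. Finally, let $n_r$ count the sampled anchors with $R_i=r$, and let $V$ count those with $O_i>0$.

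**Lemma 1.** *For every $p'\in(0,1)$ and $m\ge1$, with $H_m(z)=\sum_{r<m}n_rz^r$,*
$$\big|T_m(p')-W-(t-t')H_m(-\rho')\big|\le\sum_{r=0}^{m-1}\rho'^{\,r}\big(|D_{\mathcal E_r}|+V\big)+t'\rho'^{\,m}Y_m .$$

*Proof.* See Appendix A.1.

The variable $R_i$ is independent of $Z_i$, but it can depend on $Z_j$ for anchors $j$ anywhere in the sequence. The next lemma shows that this dependence has a bounded cost.

**Lemma 2.** *For every $S$, every $\mathcal E$, and all $0<\nu\le1/2$ and $x>0$,*
$$\Pr\big[\,|D_{\mathcal E}|>2\nu q\,n^1_{\mathcal E}+2\kappa x/\nu\,\big]\le2e^{-x}.$$

*Proof.* See Appendix A.1.

### 2.3 Variance reduction and approximate normality

The $k$-mers gained by mutation also carry information about $p$. We use them through the observable quantities
$$J=X_B-X_A-s(|B|-|A|),\qquad G(p)=\frac{t}{1+t}\big(J+q(Y_0-su)\big).$$

To analyze $W-G(p)$, let $A_0=\{w_i:i\in U,\ Z_i=0\}$ and $M=|A_0|$. Choose a set $B^*$ of size $M$ as a function of $S'$, as follows. Take a subset of $B\setminus A$ if that set is large enough. Otherwise take all of $B\setminus A$ and add dummy elements with their own independent hashes. Define
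$$W^\circ=\frac{W-t(X_{B^*}-suq)}{1+t}.$$

**Lemma 3.** *The law of $W^\circ$ depends only on $U,k,s,p$. Its mean is zero and its variance is*
$$\sigma^2=\frac{s(1-s)uqt}{1+t}+s^2\operatorname{Var}M,\qquad \operatorname{Var}M=uqt+2\sum_{d=1}^{k-1}P_d\big(t(1-p)^d-t^2\big). \tag{1}$$
*Moreover,*
$$\sup_y\big|\Pr[W^\circ\le y\sigma]-\Phi(y)\big|\le\varepsilon:=4\cdot10^5\,suqt\,\kappa^2/\sigma^3 .$$

*Proof.* See Appendix A.1.

By Lemma 3 and Chebyshev's inequality, $\Pr[|W^\circ|>\tau]\le\alpha$ for
$$\tau(p)=\sigma\min\{\alpha^{-1/2},\,z_{\alpha-2\varepsilon}\}.$$

## 3 Inference under the simple mutation model

### 3.1 Preliminaries

Fix $\alpha,\beta\in(0,1)$. We need observable bounds for the errors in Section 2. For $r\ge0$ and $j\ge1$, put
$$\nu_j=\min\{1/2,\,2^j/\sqrt N\},\qquad x_{r,j}=\ln\frac{2(r+1)(r+2)j(j+1)}{\beta},$$
$$b_r=\min_{j\ge1}\big\{2\nu_j\,q\,Y_{\max(2,r+1)}+2\kappa x_{r,j}/\nu_j\big\}.$$
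Overlapping occurrences are covered by
$$\eta=(2k-2)\max_{2k/5\le d\le k}(p/3)^d(1-p)^{k-d},\qquad v=\lfloor su\eta/\beta\rfloor .$$
With $x_0=\ln(3/\beta)$ and $\hat n=(qY_2+b_0)/t+v+Y_*$, define
$$\delta_m(p)=\sum_{r=0}^{m-1}\rho^r(b_r+v)+t\rho^mY_m,\qquad \chi(p)=t\Big(\sqrt{2x_0\big(4\hat n+4x_0+s\big||B|-|A|\big|\big)}+x_0\Big).$$

### 3.2 Hypothesis test and confidence interval

We *accept* a rate $p$ if
$$|T_m(p)-G(p)|\le\tau(p)+\delta_m(p)+\chi(p)\quad\text{for all }m\ge1 \tag{2}$$
and
$$Y_1\le\beta^{-1}s\sqrt{uF_2}\,\big(u/4^k\big)^{p/4}. \tag{3}$$
Only finitely many $m$ need to be checked, because $T_m$ is constant and $\delta_m$ is nondecreasing once $Y_m=0$. Condition (3) serves to exclude very large rates.

Given a search range $(0,\bar p)$, with $\bar p=1$ by default, let $\mathcal I$ be the smallest closed interval containing every accepted rate in that range.

**Theorem 1.** *For every sequence $S$, every $k\ge1$ and $s\in(0,1]$, and every true rate $p\in(0,\bar p)$,*
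$$\Pr[p\in\mathcal I]\ge1-\alpha-4\beta .$$

*Proof.* See Appendix A.2.

### 3.3 Length of the interval

Call a window $j$ *spurious* if $w_j'\ne w_j$ and $w_j'$ either belongs to $A$ or occurs in another window of $S'$. Let $\Psi$ be the number of spurious windows. The model of [9] is the case $\Psi=0$ with no repeats.

**Theorem 2.** *Fix $\alpha,\beta,K,\Gamma$. Consider a sequence of instances with $p<\bar p$ and*
$$kp\le K,\qquad L\le\Gamma u,\qquad p\min(L,ksL)\to\infty .$$
*Assume that one of the following holds throughout.*

*(i) We have $(1-\bar p)^k\ge t_0$ for a constant $t_0>1/2$. Multiplicities are unrestricted.*

*(ii) We have $\bar p=1$, no $k$-mer occurs more than $\Gamma$ times in $S$, and $u\le4^{(1-\gamma)k}$ for a constant $\gamma>0$.*

*Then the length of $\mathcal I$ satisfies*
$$|\mathcal I|=O_P\Big(\sqrt{\frac p{ksL}}+\sqrt{\frac pL}\Big).$$
*If in addition*
$$u/L\to1\quad\text{and}\quad\mathrm E\Psi=o(Lq), \tag{4}$$
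*then*
$$|\mathcal I|\le(1+o_P(1))\,\ell^*,\qquad \ell^*=\frac{2z_\alpha\sigma}{suk(1-p)^{k-1}} .$$

*Proof.* See Appendix A.4.

The length $\ell^*$ does not involve $\beta$. Hence the extra error $4\beta$ in Theorem 1 can be made an arbitrarily small constant at no first-order cost. The next theorem shows that $\ell^*$ cannot be reduced.

**Theorem 3.** *Consider a sequence of parameters with $kp\le K$, $ks\le K$, $sLq\to\infty$ and $L\le e^{k/5}$. Compute $\ell^*$ with $U=\{1,\dots,L\}$. Let $\mathcal J$ be any interval computed from the data and from $S$ itself, without evaluating the hash function. Suppose that $\mathcal J$ has coverage at least $1-\alpha$ for all sequences and rates.*

*Then for each $\theta\in(0,1)$ there are $c>0$ and rates $p'=p+O(\ell^*)$ such that, for uniformly random $S$ mutated at rate $p'$,*
$$\liminf\Pr\big[|\mathcal J|\ge\theta\ell^*\big]\ge c .$$

*Proof.* See Appendix A.5.

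The random sequences in Theorem 3 satisfy (ii) and (4) with high probability, so the two theorems match. When $ks\to\infty$, the bound in Theorem 2 has order $\sqrt{p/L}$. This is already the order of the error in estimating a binomial proportion from the two complete sequences.

## 4 Comparison with the containment interval

In the idealized model of [9], we may take every window as an anchor. Then $T_m(p)-G(p)=W^\circ$ exactly. Lemma 3 alone therefore gives a finite-sample test in that model, using only the plain sketches and $L$.

On our scale, the variance in [9, Theorem 6] is to first order
$$s(1-s)Lqt+s^2\operatorname{Var}N_{\rm mut}.$$
Formula (1) divides the first term by $1+t$. The ratio of the standard deviations tends to $(1+t)^{-1/2}$ when $ks\to0$, and this approaches $1/\sqrt2$ as $kp\to0$. For $k=21$, $p=0.01$ and $s=0.001$, the ratio is about $0.75$.

Outside the idealized model, the earlier interval can fail even when there are no repeats and $k$ is far larger than $\log L$.

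**Proposition 1.** *Let $s=p=1/k$ and $k\to\infty$. There are repeat-free sequences with $L\asymp k^4$ that satisfy all assumptions of Theorem 2, including (ii) and (4), and for which the interval of [9, Theorem 8] contains $p$ with probability tending to zero.*

*Proof.* See Appendix A.6.

## 5 Conclusions

Abundance information allows a FracMinHash sketch to correct for its own spurious matches. This gives coverage for every sequence and, under the conditions of Section 3.3, an optimal length.

The method has limits. Repeated $k$-mers cannot invalidate the interval, but they are not used as anchors, so a sequence with few anchors may give an uninformative answer. We prove no length bound when $kp\to\infty$. We have not optimized the constants and report no simulations. In particular, the constant in $\varepsilon$ is large enough that $\tau$ equals the Chebyshev threshold at realistic sizes. If $U$ is stored, one can instead use the exact $(1-\alpha)$-quantile of $|W^\circ|$. It is at most $\tau$, and Theorems 1 and 2 remain true with it.

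## References

1. A. Blanca, R. S. Harris, D. Koslicki, and P. Medvedev. The statistics of k-mers from a sequence undergoing a simple mutation process without spurious matches. *J. Comput. Biol.*, 29(2):155–168, 2022.
2. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2):335–402, 1970.
3. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138:305–321, 2007.
5. L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. *Ann. Probab.*, 32(3A):1985–2028, 2004.
6. E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625, 2009.
7. I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.
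8. L. Heinrich. A method for the derivation of limit theorems for sums of m-dependent random variables. *Z. Wahrsch. Verw. Gebiete*, 60:501–515, 1982.
9. M. Rahman Hera, N. T. Pierce-Ward, and D. Koslicki. Debiasing FracMinHash and deriving confidence intervals for mutation rates across a wide range of evolutionary distances. bioRxiv 2022.01.11.475870. Journal version: *Genome Res.*, 33(7):1061–1068, 2023. Theorem numbers refer to the preprint.
10. M. Rahman Hera, P. Medvedev, D. Koslicki, and A. Blanca. Estimation of substitution and indel rates via k-mer statistics. *WABI 2025*, LIPIcs 344, article 16.
11. L. Irber et al. Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers. bioRxiv 2022.01.11.475838.
12. P. Li and C. König. Accurate estimators for improving minwise hashing and b-bit minwise hashing. arXiv:1108.0895, 2011.
13. B. D. Ondov et al. Mash: fast genome and metagenome distance estimation using MinHash. *Genome Biol.*, 17:132, 2016.
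14. N. T. Pierce, L. Irber, T. Reiter, P. Brooks, and C. T. Brown. Large-scale sequence comparisons with sourmash. *F1000Research*, 8, 2019.
15. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
16. S. P. S. Rathore and N. Kashyap. Estimators for substitution rates in genomes from read data. arXiv:2601.07546, 2026.
17. H. Wu, A. Blanca, and P. Medvedev. A k-mer-based estimator of the substitution rate between repetitive sequences. *WABI 2025*, LIPIcs 344, article 20.
18. H. Wu and P. Medvedev. The gift of novelty: repeat-robust k-mer-based estimators of mutation rates. *Bioinformatics*, 2026.

## A Appendix

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Put $z=-\rho'$, so that $1-z=1/t'$. Summing a geometric series gives
$$T_m(p')=-t'\sum_{i\in U}\xi_i\,z^{\min(c_i,m)} .$$
Replace each $c_i$ by $Z_i+R_i$. This changes each $Y_r$ with $r\ge1$ by at most $V$, so it changes $T_m(p')$ by at most $V\sum_{r<m}\rho'^{\,r}$.

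After the replacement, a sampled anchor with $R_i=r<m$ contributes
$$-t'z^{r+Z_i}=z^r(Z_i-t')=z^r(Z_i-t)+z^r(t-t').$$
These anchors contribute $\sum_{r<m}z^rD_{\{r\}}+(t-t')H_m(z)$ in total. There are at most $Y_m$ other sampled anchors, and each contributes $-t'z^m$. Finally, $D_{\{0\}}=W-D_{\mathcal E_0}$. ∎

**Proof of Lemma 2.** We drop the subscript $\mathcal E$. Put $\lambda=\nu/\kappa\le1/2$ and $\Delta=4ks\lambda$. Let $(a_0,a_1)$ be either
$$(-\lambda t,\ \lambda qe^{-\Delta})\qquad\text{or}\qquad(\lambda te^{-\Delta},\ -\lambda q).$$
Define
$$\Pi=(1+a_0)^{n^0}(1+a_1)^{n^1},\qquad F=s\sum_{i\in U}\mathbb 1[R_i\in\mathcal E]\,a_{Z_i}.$$
Anchors carry distinct $k$-mers, so the $\xi_i$ are independent and $\mathrm E[\Pi\mid S']\le e^F$. We claim that $\mathrm Ee^F\le1$.

Let $Q$ be the law of $S'$ reweighted in proportion to $e^F$. Nonnegativity of relative entropy gives $\ln\mathrm Ee^F\le\mathrm E_QF$. It therefore suffices to show that each term of $F$ has nonpositive mean under $Q$.

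Fix an anchor $i$ and condition on all letters of $S'$ outside window $i$. This determines $R_i$. Changing the letters inside the window alters at most $2k-1$ windows. Each altered window affects only the anchors whose $k$-mer is its old or its new value. Thus fewer than $4k$ terms of $F$ change. Each changes by at most $s\lambda$, since $0,a_0,a_1$ lie in an interval of length $\lambda$. Hence $F$ varies by at most $\Delta$.

It follows that, under $Q$, the conditional odds $o$ of $Z_i=0$ against $Z_i=1$ lie in $[\rho e^{-\Delta},\rho e^{\Delta}]$. Both choices of $(a_0,a_1)$ satisfy $a_1+oa_0\le0$ on this range. The claim follows.

By Markov's inequality, with probability at least $1-2e^{-x}$ we have $\ln\Pi\le x$ for both choices. Put $y=\max(qn^1,tn^0)$, so that $y\le qn^1+|D|$ and $q^2n^1+t^2n^0\le y$. Use $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $e^{-\Delta}\ge1-\Delta$. The two choices give
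$$x\ge\pm\lambda D-\lambda\Delta y-\lambda^2y=\pm\lambda D-\lambda^2\kappa y .$$
Therefore $(1-\nu)|D|\le\nu qn^1+\kappa x/\nu$, which proves the lemma. ∎

**Proof of Lemma 3.** We have $W=qX_{A_U\setminus A_0}-tX_{A_0}$. Given $S'$, the counts $X_{A_U\setminus A_0}$, $X_{A_0}$ and $X_{B^*}$ are independent binomials with $u-M$, $M$ and $M$ trials. The conditional mean of $W^\circ$ is $s(qu-M)$, and its conditional variance is
$$s(1-s)\,\frac{q^2(u-M)+2t^2M}{(1+t)^2}.$$
Now $\mathrm EM=uq$. Also, $\operatorname{Cov}(Z_i,Z_{i+d})$ equals $t(1-p)^d-t^2$ for $d<k$ and vanishes otherwise. This gives (1).

With new independent Bernoulli$(s)$ variables $\xi_i'$, the variable $W^\circ$ has the same law as
$$\frac1{1+t}\sum_{i\in U}\big[\xi_i(Z_i-t)-t\xi_i'(1-Z_i)+sqt\big].$$
Group the indices into blocks of $k$ consecutive windows. The block sums are centered and 1-dependent. For such variables, [5, Theorem 2.6] bounds the Kolmogorov distance of the standardized sum from the standard normal by $75\cdot11^2\sigma^{-3}$ times the sum of the third absolute moments.

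Consider a block with $n\le k$ anchors. If the variables $y_i\in[0,1]$ are independent of the hashes, then
$$\mathrm E\Big(\sum\xi_iy_i\Big)^3\le\sum_i s\,\mathrm Ey_i\ \mathrm E\big(1+\mathrm{Binom}(k-1,s)\big)^2\le s\kappa^2\sum_i\mathrm Ey_i .$$
The three parts of the block sum therefore have third absolute moments at most $2$, $1$ and $1$ times $nsqt\kappa^2$. The block sum has third absolute moment at most $36nsqt\kappa^2$. Since $75\cdot121\cdot36<4\cdot10^5$, the bound follows. ∎

### A.2 Proof of Theorem 1

All quantities are evaluated at the true rate. We have $|W^\circ|\le\tau$ outside an event of probability $\alpha$. We exclude four more events, each of probability at most $\beta$.

*First event.* We have $n^1_{\mathcal E_r}\le Y_{\max(2,r+1)}$ and $\sum_{r,j}2e^{-x_{r,j}}=\beta$. By Lemma 2, with probability at least $1-\beta$,
$$|D_{\mathcal E_r}|\le b_r\quad\text{for all }r\ge0 .$$

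*Second event.* A window at Hamming distance $d$ from $w_i$ turns into $w_i$ with probability $(p/3)^d(1-p)^{k-d}$. Hence $\mathrm EV\le su\eta$, and $V\le v$ with probability at least $1-\beta$.

Outside these two events, Lemma 1 gives $|T_m-W|\le\delta_m$ for all $m$.

*Third event.* Since $W=qY_0-X_{A_0}$, the definitions give
$$W-G-W^\circ=-\frac t{1+t}\,\Xi,\qquad \Xi=J-X_{B^*}+X_{A_0}.$$
Let $\mathcal D=A_0\,\triangle\,(A\setminus B)$. Since $|B^*|=|A_0|$, the variable $\Xi$ is a signed sum of the terms $\xi_a-s$ over the disjoint sets $\mathcal D$ and $B^*\triangle(B\setminus A)$. The second set has size
$$\big||B\setminus A|-M\big|\le\big||B|-|A|\big|+|\mathcal D| .$$

Condition on $S'$. Bernstein's inequality and the binomial lower-tail bound [3, Chapter 2] show that, with probability at least $1-3e^{-x_0}=1-\beta$,
$$|\Xi|\le\sqrt{2x_0\,s\big(2|\mathcal D|+\big||B|-|A|\big|\big)}+x_0$$
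and
$$X_{\mathcal D}\ge s|\mathcal D|-\sqrt{2x_0s|\mathcal D|}\ge \tfrac12s|\mathcal D|-x_0 .$$

Now $\mathcal D$ is the union of $A_0\cap B$ and $(A\setminus A_U)\setminus B$. Hence $X_{\mathcal D}\le n^0_{\mathcal E_0}+V+Y_*$. Outside the first two events, $tn^0_{\mathcal E_0}\le qY_2+b_0$ and $V\le v$, so $X_{\mathcal D}\le\hat n$. We obtain $|W-G-W^\circ|\le\chi$, and (2) follows.

*Fourth event.* Let $\mathcal T$ be the mutation kernel on $k$-mers. Then
$$\mathrm EY_1\le s\langle f,\mathcal T\mathbb 1_{A_U}\rangle\le s\sqrt{F_2}\,\|\mathcal T\mathbb 1_{A_U}\|_2 ,$$
where the norm is taken with respect to counting measure.

Identify $k$-mers with $\{0,1\}^{2k}$ and put $\vartheta=|1-4p/3|$. A Walsh character of degree $d$ involves at least $d/2$ letters. It is thus an eigenvector of $\mathcal T$ whose eigenvalue has absolute value at most $\vartheta^{d/2}$.

Bonami's inequality [2] states that, under the uniform probability measure, multiplying the degree-$d$ coefficients by $\vartheta^{d/2}$ is a contraction from $L^{1+\vartheta}$ to $L^2$. Therefore
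$$\|\mathcal T\mathbb 1_{A_U}\|_2^2\le u\,(u/4^k)^{(1-\vartheta)/(1+\vartheta)}\le u\,(u/4^k)^{p/2}.$$
By Markov's inequality, (3) holds with probability at least $1-\beta$. ∎

### A.3 The number of spurious copies of an anchor

To bound the length, we must show that the alternating sum retains its dependence on $p$. Put $\mu_i=\mathrm ER_i$.

**Lemma 4.** *Fix $K>0$ and $\Lambda\ge1$. There are $C$ and $k_0$ such that the following holds whenever $L\ge k\ge k_0$ and $kp\le K$. For every anchor $i$ we have $Z_i+O_i\le10$, and for every real $z$ with $|z|\le\Lambda$,*
$$e^{-C\mu_i}\le\mathrm Ez^{R_i}\le e^{C\mu_i}.$$

*Proof.* Let $1\le d\le k/5$. At least one of the windows $i\pm d$ exists. The anchor condition then shows that $w_i[l]\ne w_i[l+d]$ for at least $2k/5-d\ge k/5$ indices $l$.

Take two windows at shift $d$ in any string. Each such index $l$ forces a mismatch with $w_i$ in one of the two windows. So the two windows cannot both be at distance less than $k/10$ from $w_i$. Consequently, any $k$ consecutive windows include at most five at distance less than $k/10$ from $w_i$. Applied to $S'$, this gives $Z_i+O_i\le10$.

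Split the windows into blocks of $k$ consecutive ones, and let $R^{(b)}\le5$ be the contribution of block $b$ to $R_i$. These variables are 1-dependent. Applying the same observation to $S$, in which $w_i$ occurs only once, we get
$$\pi_b:=\Pr[R^{(b)}>0]\le\pi:=5p/3+k(p/3)^{k/10}.$$
This bound tends to zero as $k\to\infty$.

Put $g_b=z^{R^{(b)}}-1$ and $a=1+\Lambda^5$, so that $|g_b|\le a\,\mathbb 1[R^{(b)}>0]$. Let $\phi_n=\mathrm E\prod_{b\le n}(1+g_b)$, with $\phi_0=\phi_{-1}=1$. Expand the product from the right and use 1-dependence:
$$\phi_n=\phi_{n-1}+\sum_{j=1}^n\mathrm E[g_ng_{n-1}\cdots g_{n-j+1}]\,\phi_{n-j-1}.$$
Alternate blocks are independent, so the $j$th expectation has absolute value at most $a^j\pi_n\pi^{\lceil j/2\rceil-1}$.

Choose $k_0$ so that $24a^2\pi\le1$. Suppose inductively that $\phi_b/\phi_{b-1}\ge1/2$ for all $b<n$. Then $0<\phi_{n-j-1}\le2^j\phi_{n-1}$, and
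$$\Big|\frac{\phi_n}{\phi_{n-1}}-1\Big|\le\pi_n\frac{2a+4a^2}{1-4a^2\pi}\le12a^2\pi_n\le\frac12 .$$
This closes the induction and gives $|\ln(\phi_n/\phi_{n-1})|\le24a^2\pi_n$. Summing over $n$ and using $\sum_n\pi_n\le\mu_i$ completes the proof. ∎

### A.4 Proof of Theorem 2

Constants may depend on the fixed parameters in the theorem.

**Step 1: scales.** We have $q\asymp kp$ and $N\asymp p\min(L,ksL)\to\infty$. Also $N\le su$, $N\le u/(4k)$ and $N\le4^k$. Hence $k$, $su$ and $u/k$ tend to infinity, and $t\ge e^{-2K}$ eventually. Put
$$\omega=\kappa\sqrt N=\sqrt{\kappa suq}.$$
Each covariance in (1) lies in $[0,qt]$, so $\sigma^2$ and $\operatorname{Var}W$ are at most $\omega^2$.

For a lower bound on $\sigma$, split the windows into at most $3L/k$ blocks of length at most $\lceil k/2\rceil$. By the Cauchy–Schwarz inequality, at least $u^2k/(3L)$ ordered pairs of anchors share a block. Each such pair has covariance at least $t^2(1-\sqrt t)\ge t^2q/2$. Thus $\operatorname{Var}M\ge cukq$. Since also $\sigma^2\ge suqt/2$, we obtain
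$$\sigma\asymp\omega,\qquad\varepsilon=O(N^{-1/2}).$$

**Step 2: restricting the trial rates.** In case (ii), $\sqrt{uF_2}\le\Gamma u$. Moreover $Y_1\ge tY_0+W\ge tsu/2$ with probability tending to one. Condition (3) then forces $kp'\le K'$ for a constant $K'\ge K$. In case (i), such a bound is automatic.

So we need only consider rates with $kp'\le K'$ and $\rho'\le\bar\rho$, a range that includes $p$. In case (i) we take a constant $\bar\rho\in(0,1)$ and $\Lambda=1$. In case (ii) we take a constant $\bar\rho\ge2$ and a power of four $\Lambda\ge\bar\rho^6$. In both cases $\bar\rho<\sqrt\Lambda$.

Fix $m=\lceil\ln N/\ln(\Lambda/\bar\rho)\rceil$. Then $m\to\infty$ and
$$(\bar\rho/\Lambda)^m\le1/N,\qquad\sum_{r<m}(r+1)\bar\rho^{\,r}=O(N^{1/4}). \tag{5}$$

In case (ii), symmetry of the mutation kernel gives $\mu_i\le\Gamma$. Lemma 4 then gives
$$\mathrm E\Lambda^{2c_i}\le C\quad\text{for all }i\in U, \tag{6}$$
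which is trivial in case (i). Define
$$\Theta=\frac1{su}\sum_{i\in U}\xi_i\Lambda^{c_i}\mathbb 1[R_i+O_i\ge1].$$
Then $Y_r\le\Theta su\Lambda^{-r}$ for $r\ge2$, and $n_r\le\Theta su\Lambda^{-r}$ for $r\ge1$. By (6), $\Theta=O_P(1)$. Since $\sum_i(R_i+O_i)\le\Psi$, the Cauchy–Schwarz inequality gives $\Theta=o_P(1)$ under (4).

**Step 3: the error terms.** For a trial rate $p'$, define $h$ and $g$ by
$$su(t-t')=\omega h,\qquad g=1+|h|/\sqrt N .$$
Then $q'/q=N'/N\le g$. Call a quantity *controlled* if its absolute value is at most $\omega g\zeta$, where $\zeta$ does not depend on $p'$, is $O_P(1)$, and is $o_P(1)$ under (4). We show that $\delta_m(p')$ and $\chi(p')$ are controlled.

Fix an integer $j_0\ge1$. In the definition of $b_r(p')$, take $j=j_0+r\log_4\Lambda$. Since $x_{r,j}\le Cj_0(r+1)$,
$$b_r(p')\le C\omega g\,\Lambda^{-r/2}\big(2^{j_0}\Theta+(r+1)j_02^{-j_0}\big)+C\kappa j_0(r+1).$$
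By (5),
$$\sum_{r<m}\bar\rho^{\,r}b_r(p')\le C\omega g\big(2^{j_0}\Theta+j_02^{-j_0}+j_0N^{-1/4}\big).$$
As $j_0$ is arbitrary, this sum is controlled.

Next we show that $\eta(p')\le8kp'3^{-k}$ for $k\ge5$. The maximum of $(y/3)^d(1-y)^{k-d}$ over $y\in[0,1]$ is $e^{-k\varphi(d/k)}$, where $\varphi(x)=-x\ln(x/3)-(1-x)\ln(1-x)$. This function is concave and $\varphi(2/5)>\varphi(1)=\ln3$. So the maximum is at most $3^{-k}$ when $d\ge2k/5$. For such $d$, the function $(y/3)^d(1-y)^{k-d}/y$ increases on $(0,1/4]$. Hence $(y/3)^d(1-y)^{k-d}\le4y3^{-k}$ for all $y$, which gives the bound on $\eta$.

Using $3^{-k}\le N^{-\log_43}$ and $\log_43>3/4$, we get
$$v(p')\sum_{r<m}\bar\rho^{\,r}\le C\omega g\,N^{3/4-\log_43}=o(\omega g).$$
Also, by (5),
$$t'\rho'^{\,m}Y_m=q'\rho'^{\,m-1}Y_m\le C\omega g\,\Theta/\sqrt N .$$
Thus $\delta_m(p')$ is controlled.

The right side of Lemma 1 is controlled as well. Indeed, the first two events of Appendix A.2 may be taken with any fixed $\beta'>0$ in place of $\beta$. Outside them, $|D_{\mathcal E_r}|$ and $V$ are bounded by $b_r(p)$ and $v(p)$, to which the estimates above apply.

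For $\chi(p')$, note that $t'$ is bounded below, that $q'Y_2\le\Theta\omega^2g$, and that $b_0(p')+v(p')\le\delta_m(p')$. Furthermore $\mathrm EY_*\le sq(L-u)$, and
$$N_{\rm mut}-\Psi\le|B\setminus A|\le N_{\rm mut},\qquad M-\Psi\le|A\setminus B|\le N_{\rm mut}.$$
So the mean of $Y_*+s\big||B|-|A|\big|$ is $O(\omega^2)$ in general and $o(\omega^2)$ under (4). Since $\omega\to\infty$, the term $\chi(p')$ is controlled.

**Step 4: the slope.** We claim that, uniformly for $z\in[-\bar\rho,0]$,
$$H_m(z)/(su)\ge c-o_P(1) \tag{7}$$
for a constant $c>0$.

Each window of $S'$ matches at most one anchor, so $\sum_i\mu_i\le L\le\Gamma u$. Lemma 4 and Jensen's inequality give
$$\sum_{r\ge0}z^r\,\mathrm En_r=s\sum_{i\in U}\mathrm Ez^{R_i}\ge su\,e^{-C\Gamma}.$$

Changing one letter of $S'$ changes the number of anchors with $R_i=r$ by at most $2k$. A resampled letter differs from the original with probability at most $2p$. The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of this number by $4(L+k)pk^2=O(ku)$. Therefore
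$$\operatorname{Var}n_r\le su+Cs^2ku=o\big((su)^2\big).$$
By (6), we also have $\mathrm En_r\le Csu\Lambda^{-r}$. Since $\bar\rho<\Lambda$, dominated convergence gives
$$\sum_{r\ge0}\bar\rho^{\,r}\,\mathrm E|n_r-\mathrm En_r|+\sum_{r\ge m}\bar\rho^{\,r}\,\mathrm En_r=o(su).$$
This proves (7). Moreover $|H_m(z)-Y_0|\le C\Theta su$, so under (4) we have $H_m(z)/(su)=1+o_P(1)$ uniformly in $z$.

**Step 5: conclusion.** By (2), Lemma 1 and Step 3, every accepted $p'$ satisfies
$$\Big|W-G(p')+\omega h\,\frac{H_m(-\rho')}{su}\Big|\le\tau(p')+\omega g\zeta, \tag{8}$$
with $\zeta$ as in Step 3.

Here $\mathrm EJ^2\le s\,\mathrm E|A\triangle B|\le2sLq$ and $Y_0-su=O_P(\sqrt{su})$. Hence $|G(p')|\le\omega g\,O_P(1)$. Also $W=O_P(\omega)$ and $\tau(p')\le\alpha^{-1/2}\omega g$. Now (7) and (8) give
$$(c-o_P(1))|h|\le O_P(1)\big(1+|h|/\sqrt N\big).$$
So $h=O_P(1)$ uniformly over the accepted rates. Since $kp'\le K'$,
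$$|p'-p|\le\frac{C|t-t'|}{k}=O_P\Big(\frac\omega{suk}\Big)=O_P\Big(\sqrt{\frac{\kappa p}{suk}}\Big).$$
This is the first assertion.

Now assume (4). Uniformly over the accepted rates, $q'/q$ and $p'/p$ tend to one in probability. Thus $G(p')=G(p)+o_P(\omega)$. Every term of (1) changes by a factor $1+o_P(1)$, so Step 1 gives $\tau(p')=(z_\alpha+o_P(1))\sigma$. Inequality (8) becomes
$$|W-G(p)+su(t-t')|\le(z_\alpha+o_P(1))\sigma .$$
The accepted values of $t'$ therefore span at most $(2z_\alpha+o_P(1))\sigma/(su)$. Between the accepted rates, the derivative of $(1-p')^k$ is $-(1+o_P(1))k(1-p)^{k-1}$. This proves the second assertion. ∎

### A.5 Proof of Theorem 3

Identify the alphabet with $\mathbb Z_4$, and write $S'$ as $S$ plus independent noise. For uniformly random $S$ and $i\ne j$, the difference $w_i-w_j$ is uniform on $\mathbb Z_4^k$. Hence the probability that $k$-mers from two different windows coincide, in either sequence, is at most $2L^24^{-k}$. By Hoeffding's inequality, some window violates the second anchor condition with probability at most $2kLe^{-0.245k}$. Both bounds tend to zero. The same calculation shows that $\Psi$ has mean at most $2L^2q4^{-k}$, so (ii) and (4) hold for all but a vanishing fraction of the sequences $S$.

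Up to total variation $o(1)$, the input of $\mathcal J$ is therefore a randomization, not depending on the rate, of three counts. Given $N_{\rm mut}$, these counts are independent binomials with success probability $s$ and with $L-N_{\rm mut}$, $N_{\rm mut}$ and $N_{\rm mut}$ trials.

Fix an integer $n$, and put $p_j=p+j\theta\ell^*$ for $1\le j\le n$. Let $q_j$ be the corresponding values of $q$. Since $\ell^*/p=O((sLq)^{-1/2})$, we have $p_j/p\to1$ and
$$sL(q_{j+1}-q_j)=(2\theta z_\alpha+o(1))\sigma .$$

Add an independent uniform variable on $(-1/2,1/2)$ to each count. Rounding recovers the counts, so no information is lost. Under each $p_j$, the ratios $N_{\rm mut}/(Lq)$ and $(L-N_{\rm mut})/(Lt)$ tend to one in probability. The three conditional variances tend to infinity. By the de Moivre–Laplace local limit theorem and Scheffé's lemma, the smoothed counts are within total variation $o(1)$ of
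$$(sL-sN_{\rm mut},\ sN_{\rm mut},\ sN_{\rm mut})+\mathcal N\big(0,\ s(1-s)L\operatorname{diag}(t,q,q)\big).$$
In this Gaussian model, the weighted least squares estimate of $sN_{\rm mut}$ is sufficient. It equals $sN_{\rm mut}$ plus independent normal noise of variance
$$\sigma_1^2=\frac{s(1-s)L}{1/t+2/q}=\frac{s(1-s)Lqt}{1+t}.$$

Lemma 3 with $s=1$ shows that $N_{\rm mut}$ is asymptotically normal. Indeed, by Step 1 of Appendix A.4, the error is $O(\sqrt{k/(Lq)})=o(1)$. Since $ks\le K$, we have $s^2\operatorname{Var}N_{\rm mut}=O(\sigma_1^2)$.

Pass to any subsequence along which the ratio of these two variances converges. On the scale $\sigma_1$, convolution with the Gaussian noise turns weak convergence into pointwise convergence of densities, and hence into convergence in total variation. So under $p_j$, the sufficient statistic is within total variation $o(1)$ of $\mathcal N(sLq_j,\sigma^2)$.

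The events $\{p_j\in\mathcal J,\ |\mathcal J|<\theta\ell^*\}$ are disjoint. The sum of their probabilities, each taken under its own $p_j$, is thus at most the integral of the maximum of the $n$ normal densities, plus $o(1)$. This bound equals
$$1+(n-1)\big(2\Phi(\theta z_\alpha)-1\big)+o(1).$$
The coverage assumption now gives
$$\frac1n\sum_{j=1}^n\Pr_{p_j}\big[|\mathcal J|\ge\theta\ell^*\big]\ge2\big(\Phi(z_\alpha)-\Phi(\theta z_\alpha)\big)-\frac1n-o(1).$$
For a large fixed $n$, the right side is bounded away from zero. Take $p'$ to be the $p_j$ with the largest probability. ∎

### A.6 Proof of Proposition 1

Let $n$ be a prime in $[k^4,2k^4]$. Choose a uniform string in $\mathbb Z_4^n$. Form $S$ by appending a copy of it in which $1$ has been added to every $k$th letter. Then $L=2n-k+1$. For $i\le n-k+1$, windows $i$ and $i+n$ differ in exactly one letter, and we call them *twins*.

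For any other pair $i\ne j$, the difference $w_i-w_j$ is uniform. This holds because the $k$ pairs of positions being compared, read modulo $n$, are a proper subset of the edges of an $n$-cycle. As in Appendix A.5, every window is an anchor with probability tending to one. Twins contribute at most $2Lp$ to $\mathrm E\Psi$, and the other pairs contribute at most $2L^24^{-k}=o(1)$ on average. We can therefore fix $S$ with $u=L$ and $\mathrm E\Psi\le2Lp+1$. Since $q\asymp1$, the assumptions of Theorem 2 hold, including (ii) and (4).

Let $\Upsilon$ count the sampled windows that are mutated while their twin turns into their $k$-mer. Then $Y_1\ge tY_0+W+\Upsilon$, and
$$\mathrm E\Upsilon=2(n-k+1)\,sq\,\frac p3(1-p)^{k-1}\asymp k^2 .$$
Each summand of $\Upsilon$ is independent of all but $4k$ others, so $\operatorname{Var}\Upsilon\le sL+4s^2kL=O(k^3)$. Also $\operatorname{Var}W=O(k^3)$, and $Y_0=(1+o_P(1))sL$ with $sL\asymp k^3$. Hence, for some $c>0$ and with probability tending to one, the debiased containment index of [9] satisfies
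$$C_{\rm frac}\ge Y_1/Y_0\ge t+c/k .$$

At every rate, the variance in [9, Theorem 6] is $O(1/(sL)+k/L)=O(k^{-3})$. Each endpoint $p_*$ of their interval therefore satisfies
$$|C_{\rm frac}-(1-p_*)^k|=O(k^{-3/2}).$$
Thus $(1-p_*)^k>t$ at both endpoints, and the interval lies entirely below $p$. ∎
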